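# A One-Identity Proof of the Oracle Complexity of Filtered Spectral Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum principal component analysis often requires only that a state be driven into the dominant eigenspace of an operator $\rho$. The Filtered Spectral Projection Algorithm (FSPA) of Hossain and Bhattacharjee reaches infidelity $\epsilon$ from initial overlap $|a_1|^2$ with $\mathcal O((\log(1/\epsilon)+\log(1/|a_1|^2))/\log(\lambda_1/\lambda_2))$ applications of $\rho$. Here we prove this theorem by squaring and summing one identity between input and output amplitudes. The argument needs no formula for the norm or fidelity of an iterate and no potential function, and it also covers degenerate and nearly degenerate spectra. The estimate itself is classical, and only its derivation is shortened. We treat the accompanying optimality claim separately. It is false for a fixed operator, but we prove it in the worst case, with the exact constant, for all post-selected circuits that receive one copy of the input state.

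## 1. Introduction

Quantum principal component analysis (qPCA) extracts the leading spectral directions of a density operator [1]. Hossain and Bhattacharjee [2] proposed doing this without estimating eigenvalues. Their algorithm, FSPA, is normalized power iteration on a doubling schedule. Their main result, Theorem 1 of Ref. [2], bounds the number of applications of $\rho$ needed to reach a given fidelity.

The standard proofs of such a bound first deal with normalization. They either compute the norm of the iterate and estimate the resulting fraction, or pass to a scale-invariant quantity and convert back at the end.

The observation used here is that *an input amplitude times an output amplitude carries the same normalization factor when the two indices are exchanged*. Comparing the two products gives

$$
(\text{initial fidelity})\times(\text{final infidelity})\le(\lambda_2/\lambda_1)^{2k}
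$$

after $k$ steps. This is the theorem, and it explains why $\epsilon$ and $|a_1|^2$ enter the complexity only through their product.

The contributions are as follows. **(i)** We prove the main theorem of Ref. [2] under its original hypotheses, with explicit constants, in one displayed line. **(ii)** The same line proves the subspace theorem of Ref. [2] without assuming exact degeneracy. **(iii)** We correct and prove the matching lower bound. Items (i) and (ii) do not depend on (iii), whose proof is longer.

The textbook proofs of the upper bound already take only a few lines. The saving in (i) is therefore modest: it removes intermediate steps and does not supply a new convergence mechanism.

## 2. Related Work

*Explicit normalization.*— Golub and Van Loan [3, Theorem 8.2.1] prove $|\sin\theta_k|\le|\lambda_2/\lambda_1|^k\tan\theta_0$, where $\theta_k$ is the angle between the $k$th iterate and the dominant eigenvector. They write $\sin^2\theta_k$ as a quotient of spectral sums and estimate both sums. Ref. [2] writes the fidelity as a similar quotient and solves a rational inequality.

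*Tangent contraction.*— The shortest earlier argument known to us shows that each step multiplies $\tan\theta_k$ by at most $\lambda_2/\lambda_1$. Hardt and Price [4] develop this approach for noisy iteration, and a recent account is Lemma 4.2 of Chandra, Wang, and Zhang [5]. The first inequality in our Eq. (2) is equivalent to the $k$-step tangent bound with denominators cleared. The device of comparing cross products and summing over pairs is borrowed from the theory of monotone likelihood ratios [6].

*Query lower bounds.*— Our optimality proof uses the polynomial method and symmetrization as in Beals et al. [7]. Mahadev and de Wolf [8] apply that method to post-selected algorithms. Hiding information by matching moments is also an established technique, with recent uses in Refs. [9, 10]. For ground-state preparation without free post-selection, Chen et al. [11] give optimal query bounds. That cost model differs from the one considered here.

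## 3. Filtered Spectral Projection Algorithm

*Problem setting.*— Let $\rho$ be Hermitian, with orthonormal eigenvectors $|\psi_1\rangle,\dots,|\psi_d\rangle$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. The input is a unit vector $|\phi_0\rangle=\sum_j a_j|\psi_j\rangle$, and the target infidelity is $\epsilon\in(0,1)$.

> **Algorithm 1 (FSPA [2]).** Start from $|\phi_0\rangle$. In round $t=1,\dots,T$, apply the update $|\phi\rangle\leftarrow\rho|\phi\rangle/\|\rho|\phi\rangle\|$ a total of $2^{t-1}$ times. Return the last state.

After $k$ updates, or oracle calls, the state $|\phi_k\rangle=\sum_j b_j|\psi_j\rangle$ is a unit vector proportional to $\rho^k|\phi_0\rangle$. A run of $T$ rounds makes $2^T-1$ calls.

*Oracle complexity.*— The main theorem follows.

**Theorem 1 (Oracle Complexity of FSPA).** *Suppose $r:=\lambda_2/\lambda_1<1$ and $a_1\ne0$. Put*

$$
k_0=\left\lceil\frac{\log(1/\epsilon)+\log(1/|a_1|^2)}{2\log(\lambda_1/\lambda_2)}\right\rceil ,
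$$

*with $k_0=1$ if $\lambda_2=0$. Then $F_k:=|\langle\psi_1|\phi_k\rangle|^2\ge1-\epsilon$ for every $k\ge k_0$, and FSPA returns such a state after fewer than $2k_0$ calls.*

*Proof.* Since $b_j$ is proportional to $\lambda_j^ka_j$,

$$
a_1b_j=(\lambda_j/\lambda_1)^k\,b_1a_j . \tag{1}
$$

Take squared moduli and sum over $j\ge2$. Both states are unit vectors, so

$$
|a_1|^2(1-F_k)=\sum_{j\ge2}|a_1b_j|^2\le r^{2k}\sum_{j\ge2}|b_1a_j|^2\le r^{2k}. \tag{2}
$$

For $k\ge k_0$ the right side is at most $\epsilon|a_1|^2$. The first count $2^T-1$ to reach $k_0$ is less than $2k_0$. $\square$

*Remark.* The rounding in $k_0$ is implicit in the $\mathcal O$-notation of Ref. [2]. It cannot be dropped, since FSPA needs at least one call whenever $|a_1|^2<1-\epsilon$.

Table 1 compares the proofs.

**Table 1.** Steps between $|\phi_k\rangle\propto\rho^k|\phi_0\rangle$ and the fidelity guarantee.

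| Proof | Intermediate quantity | Steps |
|---|---|---|
| Ref. [2] | Fidelity as a quotient | Compute the norm; bound the denominator; solve a rational inequality |
| Ref. [3] | $\sin^2\theta_k$ as a quotient | Compute the norm; bound the denominator; bound the numerator |
| Refs. [4, 5] | $\tan\theta_k$ | Bound two components; divide; iterate; convert to fidelity at both ends |
| This work | None | Square and sum Eq. (1) |

*Subspace convergence rate.*— For a dominant subspace, the sum runs over both indices.

**Theorem 2 (Subspace Oracle Complexity).** *Suppose $\lambda_R>\lambda_{R+1}$. Let $\Pi$ project onto the span of $|\psi_1\rangle,\dots,|\psi_R\rangle$, and let $\alpha=\|\Pi|\phi_0\rangle\|^2>0$. Then the conclusion of Theorem 1 holds with $F_k$, $|a_1|^2$, and $(\lambda_1,\lambda_2)$ replaced by $\|\Pi|\phi_k\rangle\|^2$, $\alpha$, and $(\lambda_R,\lambda_{R+1})$.*

*Proof.* For $i\le R<j$ we have $a_ib_j=(\lambda_j/\lambda_i)^kb_ia_j$. Summing squared moduli over these pairs gives

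$$
\alpha\bigl(1-\|\Pi|\phi_k\rangle\|^2\bigr)\le(\lambda_{R+1}/\lambda_R)^{2k}.
$$

The call count follows as before. $\square$

*Remark.* Theorem 2 of Ref. [2] is the case $\lambda_1=\dots=\lambda_R$.

## 4. Optimality

*Failure for a fixed operator.*— The lower-bound proposition of Ref. [2] asserts that, for a given $\rho$, every algorithm needs as many calls as in Theorem 1, up to a constant. In that form it is false.

Take $\rho\propto\mathrm{diag}(1,r,0,0)$ and $|\phi_0\rangle=a_1|\psi_1\rangle+a_3|\psi_3\rangle$ with $a_1a_3\ne0$. FSPA itself reaches fidelity one in a single call, whereas the asserted bound diverges as $r\to1$. Choosing the worst input for a fixed $\rho$ does not repair the statement. In dimension two, the degree-one filter $\rho-\lambda_2I$ reaches fidelity one from every input with $a_1\neq0$.

The argument in Ref. [2] considers only power steps and says that each multiplies the odds $F_k/(1-F_k)$ by at most $r^{-2}$. In fact a power step multiplies them by at least $r^{-2}$. We now prove a worst-case statement in which the operator is unknown and the dimension is unrestricted.

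*Block-encoding model.*— As in Ref. [2], a call uses a unitary $U_\rho$ whose all-zero-ancilla block is $\rho$, and post-selection is free. A *$k$-call circuit* receives one copy of $|\phi_0\rangle$ and any number of ancillas. It makes at most $k$ calls to $U_\rho$ or $U_\rho^\dagger$, possibly controlled, interleaved with fixed unitaries. It then post-selects on an acceptance flag and outputs a $d$-dimensional register. Deferring measurements puts randomized and adaptive algorithms in this form.

Fix $r,\alpha,\epsilon\in(0,1)$. The gates may depend on these numbers and on $d$. An instance consists of a density matrix with $\lambda_2/\lambda_1=r$, any exact block-encoding of it, and an input with $|a_1|^2=\alpha$. The circuit is *correct* if, on every instance, it accepts with positive probability and its conditional output has fidelity at least $1-\epsilon$ with $|\psi_1\rangle$.

**Proposition 1 (Exact Oracle Complexity).** *Correct $k$-call circuits exist in every dimension $d=2^n$ if and only if*

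$$
Kr^{2k}\le1,\qquad K:=\frac{(1-\alpha)(1-\epsilon)}{\alpha\epsilon}.
$$

*Proof.* The first inequality in Eq. (2) reads $\alpha(1-F_k)\le r^{2k}(1-\alpha)F_k$. Hence $k$ post-selected power steps are correct when $Kr^{2k}\le1$.

For the converse, assume that correct $k$-call circuits exist in every dimension $2^n$, and put $D=2k$.

**Step 1: Polynomials.** For $x\in[0,1]^d$, block-encode $\mathrm{diag}(x)$ by

$$
\sum_i\begin{pmatrix}x_i&y_i\\y_i&-x_i\end{pmatrix}\otimes|i\rangle\langle i|,\qquad y_i=\pm\sqrt{1-x_i^2},
$$

with independent uniform signs. Relabel the basis of the oracle, input, and output by one uniformly random permutation. Let $W_{ij}(x)$ be the averaged probability that the circuit, on input $|i\rangle$, accepts and has its output found in $|j\rangle$.

Before averaging, amplitudes are polynomials of degree at most $k$ in the variables $x_l,y_l$, so probabilities have degree at most $D$. Averaging the signs removes every monomial containing an odd power of some $y_l$. Since $y_l^2=1-x_l^2$, each $W_{ij}$ is a polynomial in $x$ of degree at most $D$.

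The random relabeling makes $W_{ij}$ symmetric in the variables other than $x_i,x_j$. Express it through their first $D$ power sums, and write each of those as $p_m=\sum_lx_l^m$ minus the omitted terms. It follows that, on any family of vectors $x$ sharing $d,p_1,\dots,p_D$,

$$
W_{ii}(x)=P(x_i),\qquad W_{ij}(x)=Q(x_i,x_j)\quad(i\ne j), \tag{3}
$$

for fixed polynomials $P,Q$ of degree at most $D$. By the relabeling, these polynomials do not depend on $i,j$.

**Step 2: Spectra with equal power sums.** Fix an integer $L\ge1$ and distinct numbers $u_0,\dots,u_D$ in $(0,r^{L+D+1})$. Let $V$ be a compact neighborhood of $u=(u_0,\dots,u_D)$ on which the coordinates stay distinct and in that interval. Lagrange interpolation gives a constant $C$ such that

$$
|q(z)|\le C\sum_{i=0}^D|q(t_i)|\qquad(\deg q\le D,\ z\in[0,1],\ t\in V). \tag{4}
$$

The Jacobian of $t\mapsto(\sum_it_i^m)_{m=1}^{D+1}$ at $u$ is a row-scaled Vandermonde matrix, so it is invertible. By the inverse function theorem, for every large integer $N$ and each $\ell=0,\dots,L+D$ there is $t^{(\ell)}\in V$ with

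$$
r^{\ell m}+r^{(\ell+1)m}+N\sum_i\bigl(t_i^{(\ell)}\bigr)^m=N\sum_iu_i^m\qquad(1\le m\le D+1).
$$

Fix such an $N$ with $(1-\epsilon)N>\epsilon C$.

Let spectrum $\ell$ consist of $r^\ell$, $r^{\ell+1}$, and $N$ copies of each $t_i^{(\ell)}$, padded with zeros to a common dimension $2^n$. These spectra share their first $D+1$ power sums. Dividing by their common trace gives density matrices with $\lambda_2/\lambda_1=r$. Thus Eq. (3) holds for all of them with the same $P$ and $Q$. We absorb the common trace into the arguments of these polynomials.

**Step 3: Growth of $P$.** On spectrum $\ell$, use the input $\sqrt\alpha\,|1\rangle\pm\sqrt{1-\alpha}\,|2\rangle$ with a uniform sign. Its average is $\alpha|1\rangle\langle1|+(1-\alpha)|2\rangle\langle2|$. Put

$$
q(z)=Q(r^{\ell+1},z),\qquad S=\sum_iq\bigl(t_i^{(\ell)}\bigr).
$$

All values of $P$ and $q$ used in this step are probabilities. In particular, Eq. (4) gives $0\le q(r^\ell)\le CS$.

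Let $G$ be the probability of accepting with output $|1\rangle$, and $B$ that of accepting with any other basis state. Then

$$
G=\alpha P(r^\ell)+(1-\alpha)q(r^\ell),\qquad B\ge(1-\alpha)\bigl[P(r^{\ell+1})+NS\bigr].
$$

Correctness gives $G>0$ and $\epsilon G\ge(1-\epsilon)B$, because both conditions survive averaging. Therefore

$$
\epsilon\alpha P(r^\ell)\ge(1-\epsilon)(1-\alpha)P(r^{\ell+1})+(1-\alpha)\bigl[(1-\epsilon)N-\epsilon C\bigr]S .
$$

The bracket is positive, so $P(r^\ell)\ge KP(r^{\ell+1})$. Moreover, $P(r^\ell)=0$ would force $S=0$ and then $G=0$. Hence

$$
0<P(r^\ell)\le K^{-\ell}P(1)\qquad(0\le\ell\le L+D). \tag{5}
$$

**Step 4: The degree bound.** Interpolating $P$ at $r^L,\dots,r^{L+D}$ and using Eq. (5) gives

$$
P(1)=\sum_{i=0}^DP(r^{L+i})\prod_{j\ne i}\frac{1-r^{L+j}}{r^L(r^i-r^j)}
\le\frac{P(1)}{(Kr^D)^L}\sum_{i=0}^DK^{-i}\prod_{j\ne i}\frac1{|r^i-r^j|}.
$$

Cancel $P(1)>0$. The remaining sum does not depend on $L$, so $(Kr^D)^L$ stays bounded as $L\to\infty$. Thus $Kr^D\le1$. $\square$

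*Remark.* For $\alpha,\epsilon\le1/3$ we have $K\ge(\alpha\epsilon)^{-1/2}$. Every call count that suffices in all dimensions then satisfies

$$
k\ge\frac{\log(1/\epsilon)+\log(1/\alpha)}{4\log(\lambda_1/\lambda_2)},
$$

which matches Theorem 1. For all parameter values, power iteration attains the exact minimum, and the doubling schedule loses at most a factor of two.

## 5. Conclusion

The oracle complexity of FSPA follows from exchanging two indices in a product of amplitudes. Summing over one index proves the eigenvector theorem, and summing over both proves the subspace theorem. Proposition 1 shows that the resulting count, taken from the first inequality in Eq. (2), is the best dimension-independent count for post-selected circuits with one input copy.

These counts omit the cost of post-selection. A run of $k$ power steps is accepted with probability $\|\rho^k|\phi_0\rangle\|^2\le\lambda_1^{2k}$, so Theorem 1 does not bound the expected cost of repeating the circuit until it succeeds. Proposition 1 also makes no claim about algorithms given several input copies or the value of $\lambda_1$.
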